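# The worst-case cost of reformulation-linearization: optimal linear and semidefinite relaxations for mixed-integer zero–one programs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how large a relaxation of a mixed-integer zero–one set must be, in the worst case, to be as tight as a given application of the reformulation-linearization technique (RLT). Suppose that the technique is applied to a family $\mathcal H$ of subsets of the $n$ binary variables, closed under taking subsets. We consider sets with descriptions of polynomial size, and ignore factors polynomial in $n$. The optimal size of a semidefinite relaxation is then $|\mathcal H|$. The optimal size of a linear relaxation is the least value of $\sum_K 2^{|K|}$ over collections of sets $K$ such that each member of $\mathcal H$ lies in some $K$, and it is attained by another application of the RLT. In particular, matching level $d\le n/2$ of the Sherali–Adams hierarchy costs $\binom nd$ in both models. For each large $n$, one explicit set attains the lower bounds for all families $\mathcal H$ at once. The proof recovers approximations of the RLT factors from an arbitrary relaxation of this set.

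*Key words:* Mixed-integer zero–one problems; Reformulation-linearization; Extended formulations; Semidefinite relaxations; Disjunctive programming

## 1. Introduction

Sherali and Adams [17] tighten a mixed-integer zero–one program by multiplying its constraints with products of binary variables and their complements, and linearizing the result. All products of degree $d$ give level $d$ of their hierarchy, and level $n$ gives the convex hull. Since the levels grow quickly, they suggest applying the technique only in part. This raises the question of whether the products are needed at all. Another formulation, with auxiliary variables fitted to the data and perhaps with semidefinite constraints, might give the same bounds at a much smaller size.

We answer this question in the worst case, for every choice of the sets of variables to be multiplied. For each large $n$, we construct a set $X^*$ with $n$ binary variables and a description of polynomial size. If any linear relaxation of $X^*$ with $s$ inequalities is as tight as a partial application of the RLT, then so is an application of the RLT with at most $24s$ factors. A semidefinite relaxation can be smaller, but its size is at least the number of monomials in the factors, divided by $n+1$. Both bounds are attained up to polynomial factors. They remain valid if the relaxation need only prove the bound $2^{-n}$ for those nonnegative objectives on which the RLT proves the bound 1.

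The closest earlier work concerns constraint satisfaction problems. Chan et al. [4] and Kothari et al. [11] turn lower bounds for the Sherali–Adams hierarchy into lower bounds for all linear relaxations. Lee et al. [14] do the same for sums of squares and semidefinite relaxations. Kothari and Lin [10], and Pelleriti and Pokutta [15], have recently obtained nearly exponential and exponential semidefinite bounds, respectively. These results locate the size at best up to a constant factor in the exponent, and do not address partial applications. Similarly, for the correlation polytope, which is the hull of a compact set with $n$ binary variables, the linear lower bound of Fiorini et al. [5], sharpened by Kaibel and Weltge [8], is $1.5^n$, whereas the RLT uses $2^n$ factors.

In a different direction, Kolliopoulos and Moysoglou [9] rewrite extended formulations of pure zero–one sets in the product variables of the RLT. They allow arbitrary valid inequalities in these variables, and for mixed-integer sets their simulation covers a restricted class of formulations.

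Three ideas in our proof are borrowed. Hiding one small problem in many places of a large one is the method of [4, 11, 14]. The recursion on conditional variances in Lemma 5.2 is due to Kothari and Lin [10]. They drive it by noise, which would destroy the very small margins used here, and we drive it by deleting unused coordinates. Evaluating symmetric averages at fractional counts goes back to Grigoriev [7], and the reduction to functions invariant under a large subgroup follows Potechin [16].

Section 2 defines the relaxations, proves the upper bounds, and states the main theorem. Section 3 constructs $X^*$ from a packing problem, and Section 4 studies sums of squares on packings. Section 5 recovers the factors from an arbitrary relaxation, and Section 6 deduces the lower bounds. Section 7 treats the levels of the hierarchy and gives two extensions.

## 2. Partial applications of the technique and their sizes

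Let $N=\{1,\dots,n\}$. Let $X_0$ be a polytope defined by $R$ linear inequalities $g_r(x,y)\ge0$, which include $0\le x_j\le1$ for $j\in N$ and bounds on the continuous variables $y$. Put
$$X=\{(x,y)\in X_0: x\in\{0,1\}^n\}.$$
For disjoint $J_1,J_2\subseteq N$, the *factor*
$$F(J_1,J_2)=\prod_{j\in J_1}x_j\prod_{j\in J_2}(1-x_j)$$
is the indicator of a subset $C$ of $\{0,1\}^n$. We call $C$ a *face*, and $J_1\cup J_2$ the *support* of the face or factor. Given a nonempty family $\mathcal H$ of subsets of $N$, construct a set $X_{\mathcal H}$ as follows.

*Step 1.* Multiply every inequality $g_r\ge0$ by every factor with support in $\mathcal H$, and reduce by $x_j^2=x_j$.

*Step 2.* Replace each nonlinear monomial by a new variable, the same at all of its occurrences, and project onto the $(x,y)$ space.

Level $d$ of the hierarchy corresponds to $\mathcal H=\{J:|J|\le d\}$. By [17, Theorem 3.5 and Section 4],
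$$X_{\{J\}}=\operatorname{conv}\{(x,y)\in X_0: x_j\in\{0,1\}\text{ for }j\in J\}.\tag{1}$$
Hence $X_{\mathcal H}$ is contained in the *hull-relaxation*, in the sense of Balas [1],
$$\text{h-rel}_{\mathcal H}(X)=\bigcap_{J\in\mathcal H}X_{\{J\}}.$$

We call $\mathcal H$ a *complex* if it is nonempty and closed under taking subsets. A family $\mathcal K$ of subsets of $N$ *covers* $\mathcal H$ if each $J\in\mathcal H$ is contained in some $K\in\mathcal K$. Define
$$\operatorname{cov}(\mathcal H)=\min\Big\{\sum_{K\in\mathcal K}2^{|K|}:\mathcal K\text{ covers }\mathcal H\Big\}.$$
Every complex satisfies $|\mathcal H|\le\operatorname{cov}(\mathcal H)\le 2^n$.

**Example 2.1.** Split $N$ into $k$ triples, and let $\mathcal H$ consist of the sets meeting each triple at most once. Then $|\mathcal H|=4^k$. The $3^k$ maximal members form a cover of cost $6^k$. A set $K$ with $k_i$ elements in the $i$th triple contains $\prod_i k_i\le2^{|K|-k}$ maximal members. Therefore $\operatorname{cov}(\mathcal H)=6^k$.

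A *semidefinite relaxation of size $s$* is a set $Z\supseteq X$ that is the projection of the solutions to a system of linear equations and one linear matrix inequality of order $s$. It is a *linear relaxation* if the matrix is diagonal, in which case $s$ counts the inequalities. Any number of auxiliary variables and any real coefficients are allowed. The relaxation may depend on $X$ and $\mathcal H$ in any way, but not on the objective.

The upper bounds are immediate from known constructions. The semidefinite one uses the localizing matrices of Lasserre [12]; see also Laurent [13].

**Theorem 2.2.** *For every $X$ and every complex $\mathcal H$, the set $X_{\mathcal H}$ contains a linear relaxation of $X$ of size $R\operatorname{cov}(\mathcal H)$ and a semidefinite relaxation of $X$ of size $R|\mathcal H|$.*

**Proof.** If $J\subseteq K$, each factor with support $J$ is a sum of factors with support $K$. Hence $X_{\mathcal K}\subseteq X_{\mathcal H}$ for every cover $\mathcal K$, which proves the first assertion.

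For the second, let $m(x)$ be the vector of monomials $\prod_{j\in J}x_j$, $J\in\mathcal H$. Require the linearization of $g_r\,m(x)m(x)^{\mathsf T}$ to be positive semidefinite for each $r$. These constraints hold on $X$. A factor $F$ with support in $\mathcal H$ has the form $a^{\mathsf T}m(x)$, and $F^2$ reduces to $F$. Evaluating the $r$th quadratic form at $a$ gives the linearization of $Fg_r\ge0$. □

Our main result is the converse.

**Theorem 2.3.** *For every sufficiently large $n$, there is a mixed-integer zero–one set $X^*$ with $n$ binary variables, whose constraints can be written down in time polynomial in $n$, with the following property. Let $\mathcal H$ be any complex, and let $Z$ be either*

(a) *a linear relaxation of $X^*$ of size less than $\operatorname{cov}(\mathcal H)/24$, or*

(b) *a semidefinite relaxation of $X^*$ of size less than $|\mathcal H|/(n+1)$.*

*Then some affine function $f$ satisfies*
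$$f\ge0\text{ on }X_0^*,\qquad f\ge1\text{ on }\text{h-rel}_{\mathcal H}(X^*),\qquad \inf_Z f<2^{-n}.\tag{2}$$
*In particular, $Z$ is not contained in $X^*_{\mathcal H}$.*

In Example 2.1, the optimal linear and semidefinite sizes for $X^*$ are thus $6^k$ and $4^k$, up to polynomial factors.

## 3. Construction of a set that is hard for every partial application

From now on $n$ is sufficiently large. Put
$$L=\lceil12n\log_2n\rceil,\qquad \Lambda=2^L,\qquad Q=8Ln^{104},$$
so that $n^{12n}\le\Lambda<2n^{12n}$.

We pack items of total weight $-1$ into bins, so that some bin must have negative weight. Each bin has three ordered *slots* and carries a *tag* from $N$. The objective for a face $C$ will charge for the deficit of a bin with tag $j$ unless $x_j$ disagrees with $C$.

The following table lists the *types* of bins that we use. The last column gives a count $\tau_\theta$ for each type $\theta$, as an affine function of parameters $u=(u_0,\dots,u_{L-1})$ and $t=(t_1,\dots,t_n)$. Here $u_{-1}=1$ and $\bar t=\sum_jt_j$.

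| Type | Weights in the slots | Tag | Count |
|---|---|---|---|
| $A_l$, $0\le l<L$ | $(2^{l+1},-2^l,-2^l)$ | 1 | $n^3+u_l$ |
| $B_l$, $0\le l<L$ | $(2^l,-2^l,0)$ | 1 | $n^3-2u_l$ |
| $B_L$ | $(\Lambda,-\Lambda,0)$ | 1 | $n^3-\bar t$ |
| $O$ | $(0,0,0)$ | 1 | $n^3-\bar t$ |
| $S_l$, $0\le l<L$ | $(2^l,0,0)$ | 1 | $2u_l-u_{l-1}$ |
| $S_L$ | $(\Lambda,0,0)$ | 1 | $\bar t-u_{L-1}$ |
| $D_j$, $j\in N$ | $(-\Lambda,0,0)$ | $j$ | $t_j$ |

The types in the first four rows are *balanced*, and bins of the types $D_j$ are *deficit bins*.

Raising $u_l$ by one replaces $2B_l+S_{l+1}$ with $A_l+2S_l$. Raising $t_j$ by one replaces $B_L+O$ with $S_L+D_j$. Neither operation changes the multiset of weights. Hence the number of bins and the number of occurrences of each weight are independent of $(u,t)$. Setting $(u,t)=0$ shows that these numbers are positive integers and that the total weight is $-1$. Fix this number of bins $b$, with slots $\sigma=(b,i)$, and fix items $\omega$ whose weights $c_\omega$ have these multiplicities.

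The polytope $X_0^*$ has variables $x\in[0,1]^n$ and the continuous variables appearing in (3), each confined to $[0,3\Lambda]$. They can be rescaled to $[0,1]$. For all slots $\sigma$, items $\omega$, bins $b$, $j\in N$, $a,a'\in\{1,\dots,Q\}$ and $\mathbf a=(a_0,\dots,a_3)\in\{1,\dots,Q\}^4$, the constraints are
$$\sum_\sigma\bar\pi^{a}_{\omega\sigma}=1,\qquad e^{aa'}_{\sigma\omega}\ge c_\omega\big(\pi^a_{\sigma\omega}-\bar\pi^{a'}_{\omega\sigma}\big),\tag{3a}$$
$$\sum_{j\in N}y^{\mathbf a}_{bj}\ge-\sum_{i=1}^3\sum_\omega c_\omega\pi^{a_i}_{(b,i)\omega},\tag{3b}$$
$$y^{\mathbf a}_{bj1}\ge y^{\mathbf a}_{bj}-3\Lambda(1-x_j),\qquad y^{\mathbf a}_{bj0}\ge y^{\mathbf a}_{bj}-3\Lambda x_j.\tag{3c}$$
Let $X^*$ consist of the points of $X_0^*$ with $x$ binary. This description has polynomial length.

Call the slots, items and bins *positions*. A *key* $\alpha$ assigns a number in $\{1,\dots,Q\}$ to each position. It selects one copy of each continuous variable. The superscript selected is $\alpha_\sigma$ for $\pi_{\sigma\omega}$, $\alpha_\omega$ for $\bar\pi_{\omega\sigma}$, $\alpha_\sigma\alpha_\omega$ for $e_{\sigma\omega}$, and $(\alpha_b,\alpha_{(b,1)},\alpha_{(b,2)},\alpha_{(b,3)})$ for the $y$-variables of bin $b$.

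For the face $C$ of the factor $F(J_1,J_2)$, put $\delta_C(x)=\sum_{j\in J_1}(1-x_j)+\sum_{j\in J_2}x_j$. Using the copies selected by $\alpha$, define
$$f_{C,\alpha}=\delta_C(x)+\sum_{\sigma,\omega}e_{\sigma\omega}+\sum_b\Big[\sum_{j\in J_1}y_{bj1}+\sum_{j\in J_2}y_{bj0}+\sum_{j\notin J_1\cup J_2}y_{bj}\Big].\tag{4}$$

**Lemma 3.1.** *On $X_0^*$ we have $f_{C,\alpha}\ge\delta_C(x)\ge0$, and $f_{C,\alpha}\ge1$ whenever $\delta_C(x)=0$. Consequently, $f_{C,\alpha}\ge1$ on $X^*_{\{J\}}$, where $J$ is the support of $C$.*

**Proof.** All terms in (4) are nonnegative. If $\delta_C(x)=0$, then (3c) shows that the bracket in (4) is at least $\sum_jy_{bj}$. By (3a) and (3b),
$$f_{C,\alpha}\ge\sum_{\sigma,\omega}c_\omega(\pi_{\sigma\omega}-\bar\pi_{\omega\sigma})-\sum_{\sigma,\omega}c_\omega\pi_{\sigma\omega}=-\sum_\omega c_\omega=1.$$
If $x_j$ is binary for all $j\in J$, then $\delta_C(x)$ is an integer. The last assertion now follows from (1). □

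We next describe the points of $X^*$ on which relaxations will be tested. A *string* $z$ assigns an item to each slot, a slot to each item, and a tag to each bin. There are at most $n^5$ positions, each with at most $n^5$ possible values. A string is a *packing* if its two maps between slots and items are mutually inverse and every bin has a listed type.

A *conjunction* is the indicator that certain positions have prescribed values. A function of strings has *degree at most $k$* if it is a linear combination of conjunctions on at most $k$ positions.

A *table* $\xi$ has a row of $Q$ cells for each position, and each cell holds a possible value for that position. A key selects one cell in each row, and so reads off a string $\xi_\alpha$. Given $x\in\{0,1\}^n$ and $\xi$, define a point of $X^*$ as follows.

- Let $\pi^a_{\sigma\omega}$ and $\bar\pi^a_{\omega\sigma}$ be the indicators of $\xi_{\sigma,a}=\omega$ and $\xi_{\omega,a}=\sigma$.
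- Let $e^{aa'}_{\sigma\omega}$ be the positive part of its lower bound in (3a).
- Let $y^{\mathbf a}_{bj}$ be the positive part of the right side of (3b) if $\xi_{b,a_0}=j$, and zero otherwise.
- Let $y^{\mathbf a}_{bj1}=x_jy^{\mathbf a}_{bj}$ and $y^{\mathbf a}_{bj0}=(1-x_j)y^{\mathbf a}_{bj}$.

**Lemma 3.2.** *At this point, $f_{C,\alpha}=\Phi_{C,x}(\xi_\alpha)$, where $\Phi_{C,x}$ has degree at most 4 and takes values in $[0,n^{13n}]$. Moreover:*

(a) *If $x\in C$, then on every packing, $\Phi_{C,x}$ is $\Lambda$ times the number of deficit bins.*

(b) *If $x\notin C$, then for some $j$, we have $\Phi_{C,x}\le n$ on every packing whose deficit bins all have type $D_j$.*

**Proof.** Each term of (4) depends on at most four selected cells, and the total is at most $n^{11}\Lambda\le n^{13n}$. On a packing the $e$-terms vanish. A deficit bin with tag $j$ contributes zero if $x_j$ disagrees with $C$, and $\Lambda$ otherwise. Other bins contribute zero. For (b), choose a coordinate $j$ at which $x$ disagrees with $C$. □

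## 4. Sums of squares on the set of packings

This section shows that a sum of squares of low degree can certify the presence of a deficit only by taking very large values. We first compute averages over packings.

Call $(u,t)$ *admissible* if it is integral and all its counts are nonnegative. Let $\mathfrak G$ be the group that acts on strings by permuting the bins, together with their slots, and permuting items of equal weight. The packings with given admissible counts form one orbit. Write $\mathbb E_{u,t}$ for the uniform average over this orbit.

A *partial packing* $\varphi$ prescribes tags and distinct items for all slots of some bins, giving each of these bins a listed type. Let $k_\theta(\varphi)$ be its number of bins of type $\theta$, and write $(a)_k=a(a-1)\cdots(a-k+1)$.

**Lemma 4.1.** *At admissible points, the probability that a packing extends $\varphi$ is*
$$P_\varphi(u,t)=\gamma_\varphi\prod_\theta(\tau_\theta)_{k_\theta(\varphi)},\tag{5}$$
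*where $\gamma_\varphi>0$ does not depend on $(u,t)$. If $p$ has degree at most $k$, then $\mathbb E_{u,t}[p]$ and $\mathbb E_{u,t}[p\mid\varphi]$ agree, where defined, with polynomials in $(u,t)$ of degree at most $k$. A polynomial of degree at most $4n$ is determined by its values at admissible points.*

**Proof.** A uniform packing is obtained by arranging the types at random and then placing the items of each weight at random. The number of bins and the number of items of each weight are constant, and this gives (5).

On packings, a conjunction on $k$ positions is a sum of indicators of partial packings $\psi$ with at most $k$ bins. Each $P_\psi$ has degree at most $k$. The conditional probability of $\psi$ given $\varphi$ is either zero or $P_{\varphi\cup\psi}/P_\varphi$. By (5), this is also a polynomial of degree at most $k$.

Finally, all integer points with $4n\le u_l\le8n$ and $8n\le t_j\le12n$ are admissible. This grid has $4n+1$ values in each coordinate. □

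Let $\mathcal V$ denote the space of real functions of strings having degree at most $n$.

**Lemma 4.2.** *There is a positive semidefinite quadratic form $\rho$ on $\mathcal V$ such that the following hold for every finite sum $G=\sum_ip_i^2$ with $p_i\in\mathcal V$.*

(a) *For each $j\in N$, the sum $\sum_i\rho(p_i)$ is at most the maximum of $G$ over packings whose deficit bins all have type $D_j$.*

(b) *If $\eta$ is a constant and $G+\eta$ equals $\Lambda$ times the number of deficit bins on every packing, then $\sum_i\rho(p_i)\ge n^{3n}\eta$.*

**Proof.** Consider the fractional point
$$u_l^*=2^{-l-1},\qquad t^*=0.$$
At this point, the balanced counts lie in $[n^3-1,n^3+1]$, the count of $S_L$ is $-1/\Lambda$, and all other counts vanish. For $G$ of degree at most $2n$, let $\mu(G)$ be the value of the polynomial $\mathbb E_{u,t}[G]$ at $(u^*,t^*)$. By Lemma 4.1, this defines a $\mathfrak G$-invariant linear functional.

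For $j\in N$, let $\Gamma_j$ consist of the points
$$u_l=4n+k_l\ \ (0\le l<L),\qquad t_j=8n+k_L,\qquad t_{j'}=0\ \ (j'\ne j),$$
where $k_0,\dots,k_L$ are nonnegative integers with sum at most $n$. These points are admissible, and their number $g$ is at most $(L+2)^n\le n^{2n}$. Let $\nu_j$ be the average of $\mathbb E_{u,t}$ over $\Gamma_j$. We need two comparisons between $(u^*,t^*)$ and $\Gamma_j$.

First, suppose that $P_\varphi(u^*,t^*)<0$, where $\varphi$ has at most $2n$ bins. Then $\varphi$ has some number $k\ge1$ of bins of type $S_L$, and its other bins are balanced. We have $|(-1/\Lambda)_k|\le k!/\Lambda$. On $\Gamma_j$, the count of $S_L$ is at least $3n$ and each balanced count is at least $n^3-10n$. Hence (5) gives
$$|P_\varphi(u^*,t^*)|\le 9^n\Lambda^{-1}P_\varphi(u,t)\quad\text{for all }(u,t)\in\Gamma_j.\tag{6}$$

Second, let $q$ be a polynomial of degree at most $n$. The point $(u^*,t^*)$ is obtained from the formulas defining $\Gamma_j$ by giving $k_0,\dots,k_L$ real values in $[-8n,0]$. Apply Newton's forward difference formula in these variables. It has $g$ terms. Each difference is at most $2^n\max_{\Gamma_j}|q|$ in absolute value, and each product of binomial coefficients is at most $(8n)^n$ in absolute value. Therefore
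$$q(u^*,t^*)^2\le g^3(16n)^{2n}\cdot\frac1g\sum_{(u,t)\in\Gamma_j}q(u,t)^2.\tag{7}$$

We claim that the following quadratic form on $\mathcal V^n$ is positive semidefinite:
$$\Psi(p_1,\dots,p_n)=\mu\Big(\big(\textstyle\sum_jp_j\big)^2\Big)+n^{-3n}\sum_j\nu_j(p_j^2).$$
Suppose that it is not. Both $\Psi$ and the standard inner product are $\mathfrak G$-invariant. Hence the orthogonal projection onto the sum of the negative eigenspaces of $\Psi$ commutes with $\mathfrak G$. The space $\mathcal V^n$ is spanned by tuples whose only nonzero entry is a conjunction on at most $n$ positions. One such tuple has a nonzero projection $(p_1,\dots,p_n)$, and $\Psi$ is negative there. Mark the bins and items mentioned in the conjunction, at most $n$ of each. Every element of $\mathfrak G$ that fixes the marked bins and items then fixes each $p_j$.

Let $\mathcal P$ consist of the partial packings that include all marked bins and items, and in which each bin is marked or holds a marked item. These have at most $2n$ bins, and every packing extends exactly one of them. Two packings with equal counts that extend the same $\varphi\in\mathcal P$ differ by an element of $\mathfrak G$ fixing everything marked. Thus $p_j$ is constant on such packings. Its value is $\mathbb E_{u,t}[p_j\mid\varphi]$, which is a polynomial $q_{j\varphi}(u,t)$ of degree at most $n$. It follows that, at admissible points,
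$$\mathbb E_{u,t}[p_j^2]=\sum_{\varphi\in\mathcal P}P_\varphi\,q_{j\varphi}^2,\qquad \mathbb E_{u,t}\Big[\big(\textstyle\sum_jp_j\big)^2\Big]=\displaystyle\sum_{\varphi\in\mathcal P}P_\varphi\Big(\sum_jq_{j\varphi}\Big)^2.\tag{8}$$
All degrees are at most $4n$, so these are polynomial identities.

Evaluate the second identity at $(u^*,t^*)$ and discard its nonnegative terms. Bound the remaining terms using $(\sum_jq_{j\varphi})^2\le n\sum_jq_{j\varphi}^2$, then (7) and (6), and then the first identity in (8). This yields
$$\mu\Big(\big(\textstyle\sum_jp_j\big)^2\Big)\ge-\dfrac{n\,9^ng^3(16n)^{2n}}{\Lambda}\displaystyle\sum_j\nu_j(p_j^2).$$
The numerator is at most $n^{9n}$, and $\Lambda\ge n^{12n}$. Hence $\Psi(p_1,\dots,p_n)\ge0$, a contradiction. This proves the claim.

Now define
$$\rho(p)=\min\Big\{\sum_j\nu_j(p_j^2):p_1,\dots,p_n\in\mathcal V,\ \sum_jp_j=p\Big\}.$$
As a partial minimum of a positive semidefinite quadratic form, $\rho$ is again such a form. We have $\rho(p)\le\nu_j(p^2)$ for each $j$, which gives (a). By the claim, $\mu(p^2)\ge-n^{-3n}\rho(p)$. Under the hypothesis of (b), $\mathbb E_{u,t}[G]=\Lambda\bar t-\eta$, so that $\mu(G)=-\eta$. Summing over the squares in $G$ gives (b). □

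## 5. Recovery of the factors from an arbitrary relaxation

Write $\langle U,W\rangle=\operatorname{tr}(UW)$, and let $\|\cdot\|$ denote the operator norm. We use the factorization theorem of Yannakakis [18] in its semidefinite form [6, 2], which is a consequence of conic duality:

> If $Z$ is a relaxation of $X$ of size $s$, there is a map $W$ from $X$ to the positive semidefinite matrices of order $s$ such that every affine function nonnegative on $Z$ equals $\langle U,W\rangle+\beta$ on $X$, for some $U\succeq0$ and some constant $\beta\ge0$. For a linear relaxation, all the matrices can be taken diagonal.

Let $W_x(\xi)$ be the value of $W$ at the point of $X^*$ defined by $x$ and $\xi$. We say that $Z$ *resolves* $(C,\alpha)$ if $f_{C,\alpha}\ge2^{-n}$ on $Z$. The next lemma is a standard rescaling; compare [3].

**Lemma 5.1.** *Let $Z$ be a relaxation of $X^*$ of size $s\le2^n$. The factorization can be chosen so that $0\preceq W_x(\xi)\preceq I$ and, for every resolved pair $(C,\alpha)$,*
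$$\Phi_{C,x}(\xi_\alpha)-2^{-n}=\langle U,W_x(\xi)\rangle+\beta\quad\text{for all }x,\xi,\tag{9}$$
*where $U\succeq0$, $\operatorname{tr}U\le\Lambda^2$ and $\beta\ge0$. In the linear case the matrices remain diagonal.*

**Proof.** Restrict all matrices to the span of the ranges of the $W_x(\xi)$. Choose a matrix of maximum determinant in their convex hull, and change basis so that it becomes $I$. First-order optimality gives $\operatorname{tr}W_x(\xi)\le s$. Since $I$ lies in the convex hull, $\operatorname{tr}U\le n^{13n}$ by Lemma 3.2. Divide $W$ by $s$, multiply $U$ by $s$, and pad with zeros to order $s$. □

For a function $W$ of a uniformly random table, write $W^\alpha(z)=\mathbb E[W\mid\xi_\alpha=z]$.

**Lemma 5.2.** *Let $W$ map tables to matrices of order $s\le2^n$, with $0\preceq W\preceq I$. For each key $\alpha$ there is a finite sum $T_\alpha$ of squares of symmetric matrices with entries in $\mathcal V$ such that*
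$$\mathbb E_\alpha\mathbb E_z\|W^\alpha(z)-T_\alpha(z)\|\le2^n\Lambda^{-4},$$
*where $\alpha$ and $z$ are uniform. If $W$ is diagonal, so are the matrices being squared.*

**Proof.** Let $Y_0$ be the set of all cells. For $i=1,\dots,2L$, obtain $Y_i$ from $Y_{i-1}$ by deleting $Q/(4L)$ random cells from each row, independently across rows. Half of each row remains at the end. Choose $\alpha$ by taking a random remaining cell in each row. Then $\alpha$ is uniform.

Let $\mathbb E_i$ denote expectation over the table conditional on the cells in $Y_i$. Set $W_0=W$ and
$$M_i=\mathbb E_i\big[W_{i-1}^{1/2}\big],\qquad W_i=\mathbb E_i[W_{i-1}]-M_i^2.$$
Then
$$W_i=\mathbb E_i\big[(W_{i-1}^{1/2}-M_i)^2\big]=\mathbb E_i\big[(W_{i-1}^{1/2}-2^{-i}I)^2\big]-(M_i-2^{-i}I)^2.$$
By induction, $0\preceq W_i\preceq4^{-i}I$. Since the cells of $\alpha$ lie in every $Y_i$, the recursion telescopes:
$$W^\alpha=\sum_{i=1}^{2L}(M_i^2)^\alpha+W_{2L}^\alpha,\qquad\|W_{2L}^\alpha\|\le\Lambda^{-4}.\tag{10}$$

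Fix $Y_0,\dots,Y_{i-1}$. Identify the values of each cell with a cyclic group, and group the Fourier expansion of $W_{i-1}^{1/2}$ according to the set $S$ of cells involved. This gives an orthogonal decomposition $W_{i-1}^{1/2}=\sum_{S\subseteq Y_{i-1}}H_S$ into real symmetric components. In the Frobenius norm, $\sum_S\mathbb E\|H_S\|_F^2\le s$. Also, $M_i=\sum_{S\subseteq Y_i}H_S$.

Obtain $M_i'$ from $M_i$ by dropping the components for which $S$ contains more than $n$ cells of $\alpha$. A given $S$ lies in $Y_i$ with probability at most $\exp(-|S|/(4L))$. Given $Y_i$, the key is uniform among its cells in each row, independently across rows. Hence $H_S$ occurs in $M_i-M_i'$ with probability at most
$$\exp\Big(-\frac{|S|}{4L}\Big)\frac{|S|^n}{n!}\Big(\frac2Q\Big)^n\le\Big(\frac{8L}{Q}\Big)^n\le\Lambda^{-8}.$$
Thus $\mathbb E\|M_i-M_i'\|^2\le s\Lambda^{-8}$. Since $\|M_i\|\le1$, we obtain $\mathbb E\|M_i^2-(M_i')^2\|\le3\sqrt s\,\Lambda^{-4}$.

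When the cells outside $\alpha$ are fixed, the entries of $M_i'$ lie in $\mathcal V$. Therefore $T_\alpha=\sum_i\big((M_i')^2\big)^\alpha$ has the required form. By (10), its mean error is at most $(1+6L\sqrt s)\Lambda^{-4}\le2^n\Lambda^{-4}$. For each key, fix the outcome of the deletions that gives the least error. Every step preserves diagonal matrices. □

We can now recover the factors. Recall that the RLT factor of a face $C$ equals one on $C$ and zero elsewhere.

**Theorem 5.3.** *Let $Z$ be a relaxation of $X^*$ of size $s\le2^n$. For all but a fraction $n^{-n}$ of the keys $\alpha$, there are positive semidefinite matrices $V(x)$ of order $s$, for $x\in\{0,1\}^n$, with the following property. Whenever $Z$ resolves $(C,\alpha)$, some $U_C\succeq0$ satisfies*
$$1\le\langle U_C,V(x)\rangle\le n^{11n}\ \text{ for }x\in C,\qquad\langle U_C,V(x)\rangle\le n^{-n}\ \text{ for }x\notin C.\tag{11}$$
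*If $Z$ is linear, these matrices can be taken diagonal.*

**Proof.** Apply Lemma 5.2 to each of the $2^n$ functions $W_x$ from Lemma 5.1, and sum the errors. By Markov's inequality, for all but a fraction $n^{-n}$ of the keys we obtain sums $T_x=\sum_iM_{xi}^2$ with
$$\mathbb E_z\|W_x^\alpha(z)-T_x(z)\|\le n^{2n}\Lambda^{-4}\quad\text{for all }x.$$
Fix such a key. Define $V(x)$ by the quadratic form
$$v^{\mathsf T}V(x)v=\sum_i\sum_{k=1}^s\rho\big((M_{xi}v)_k\big).$$
This matrix is positive semidefinite, and it is diagonal if the $M_{xi}$ are.

Suppose that $(C,\alpha)$ is resolved. Take $U$ and $\beta$ from (9), fix $x$, and put $G=\langle U,T_x\rangle$. Writing $U$ as a sum of matrices $vv^{\mathsf T}$ expresses $G$ as a sum of squares of functions $p\in\mathcal V$, and for these functions
$$\sum_p\rho(p)=\langle U,V(x)\rangle.\tag{12}$$
Conditioning (9) on $\xi_\alpha=z$ gives
$$\Phi_{C,x}-2^{-n}-\beta=G+\Delta,\qquad\mathbb E_z|\Delta|\le n^{2n}\Lambda^{-2}\le n^{-22n}.\tag{13}$$

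The function $\Delta$ has degree at most $2n$, because the other terms in (13) do. It therefore has at most $n^{20n}$ nonzero Fourier coefficients, and their absolute values sum to at most $\varepsilon=n^{-2n}$. In particular, $|\Delta|\le\varepsilon$ and $G\le\Phi_{C,x}$ everywhere. By (12) and Lemmas 3.2 and 4.2(a), $\langle U,V(x)\rangle$ is at most $n^{13n}$ for all $x$, and at most $n$ for $x\notin C$.

For the lower bound, we absorb $\Delta$ into the squares. Each character in $\Delta$ can be written as $\chi_1\bar\chi_2$, where $\chi_1$ and $\chi_2$ involve at most $n$ positions each. For a complex number $a\neq0$,
$$|a|+\operatorname{Re}(a\chi_1\bar\chi_2)=\frac{|a|}2\Big|\frac a{|a|}\chi_1+\chi_2\Big|^2.$$
Hence $\varepsilon+\Delta$ is a sum of squares of members of $\mathcal V$. By Lemma 4.2(a), the values of $\rho$ on these members total at most $2\varepsilon$.

If $x\in C$, then by (13) and Lemma 3.2(a), we may apply Lemma 4.2(b) to $G+\varepsilon+\Delta$, with $\eta=2^{-n}+\beta-\varepsilon$. This gives
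$$\langle U,V(x)\rangle\ge n^{3n}(2^{-n}-\varepsilon)-2\varepsilon\ge n^{2n}.$$
The matrix $U_C=n^{-2n}U$ therefore satisfies (11). □

## 6. Lower bounds on the sizes of the relaxations

Call a key *good* for $Z$ if the conclusion of Theorem 5.3 holds for it.

**Lemma 6.1.** *Let $Z$ be a semidefinite relaxation of $X^*$ of size $s\le2^n$, and let $\alpha$ be good. Suppose that $Z$ resolves $(C_i,\alpha)$ for $i=1,\dots,r$, and that each $C_i$ contains a point $x^i$ lying in none of the other faces. Then $s\ge r$.*

**Proof.** Write $U_{C_i}$ and $V(x^i)$ as sums of $s$ positive semidefinite matrices of rank at most one. By (11), they have summands $a_ia_i^{\mathsf T}$ and $v_iv_i^{\mathsf T}$ with $|a_i^{\mathsf T}v_i|\ge1/s$. For $i\ne k$, (11) gives $|a_i^{\mathsf T}v_k|\le n^{-n/2}$. Since $r,s\le2^n$, the $r\times r$ matrix $(a_i^{\mathsf T}v_k)$ is strictly diagonally dominant. Its rank is therefore $r$, and this rank is at most $s$. □

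**Proof of Theorem 2.3.** In both cases $Z$ has size $s\le2^n$. Suppose that no function satisfies (2). By Lemma 3.1, $Z$ then resolves $(C,\alpha)$ for every key and every face with support in $\mathcal H$. Fix a good key.

Consider case (b). At least $|\mathcal H|/(n+1)$ members $J$ of $\mathcal H$ have the same cardinality. For each of them, take the face $\{x:x_j=1\text{ for }j\in J\}$. It contains the incidence vector of $J$, and none of the other faces does. Lemma 6.1 gives $s\ge|\mathcal H|/(n+1)$, a contradiction.

In case (a), the matrices are diagonal, so that
$$\langle U_C,V(x)\rangle=\sum_{i=1}^sa_i(C)v_i(x),\qquad a_i,v_i\ge0.$$
Discard the functions $v_i$ that vanish identically, and scale the others to have maximum one. Then $a_i(C)\le n^{11n}$ by (11). Consider the sets
$$E_{ik}=\{x:v_i(x)\ge n^{-kn/2}\},\qquad k=1,\dots,24.$$

Let $C$ have support in $\mathcal H$, and let $x\in C$. Some $i$ satisfies $a_i(C)v_i(x)\ge2^{-n}$, and hence $v_i(x)\ge n^{-12n}$. Take the least $k$ with $x\in E_{ik}$. Every $x'\in E_{ik}$ satisfies $v_i(x')\ge n^{-n/2}v_i(x)$, so that
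$$\langle U_C,V(x')\rangle\ge2^{-n}n^{-n/2}>n^{-n}.$$
By (11), $x\in E_{ik}\subseteq C$.

Replace each nonempty $E_{ik}$ by the smallest face containing it. We obtain a collection $\mathcal E$ of at most $24s$ faces such that each face with support in $\mathcal H$ is a union of members of $\mathcal E$.

For $x\in\{0,1\}^n$, let $\mathcal K_x$ consist of the supports of those members of $\mathcal E$ that contain $x$. Given $J\in\mathcal H$, the face through $x$ with support $J$ contains such a member, whose support must contain $J$. Thus $\mathcal K_x$ covers $\mathcal H$ for every $x$. A face with support $K$ contains a uniformly random $x$ with probability $2^{-|K|}$. Therefore
$$\operatorname{cov}(\mathcal H)\le\mathbb E_x\sum_{K\in\mathcal K_x}2^{|K|}\le|\mathcal E|\le24s.$$
This contradicts (a), and completes the proof. □

## 7. Consequences for the hierarchy and extensions

As written in [17], level $d$ uses $2^d\binom nd$ factors. The following corollary shows that, up to polynomial factors, the term $2^d$ can always be removed when $d\le n/2$, whereas the binomial coefficient cannot. Its upper bound uses the usual random construction of a covering design.

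**Corollary 7.1.** *Let $0\le d\le n$ and $d'=\min\{d,\lfloor n/2\rfloor\}$. Every set $X$ has a linear relaxation of size at most $(n+1)^2\binom n{d'}R$ that is contained in its level-$d$ relaxation. For large $n$, every linear or semidefinite relaxation of $X^*$ contained in its level-$d$ relaxation has size at least $\binom n{d'}$.*

**Proof.** The lower bound follows from Lemmas 3.1 and 6.1, applied to the faces $\{x:x_j=1\text{ for }j\in J\}$ with $|J|=d'$.

For the upper bound we use Theorem 2.2. If $d>n/2$, the cover $\{N\}$ costs $2^n\le(n+1)\binom n{d'}$. If $d\le n/2$, a random set of size $2d$ contains a given set of size $d$ with probability $p=\binom{2d}d/\binom nd$. Hence $\lceil n/p\rceil$ independent random sets fail to form a cover with probability at most $2^n\exp(-n)<1$. Their cost is at most $(n+1)4^d/p\le(n+1)^2\binom nd$. □

We close with two extensions, both for large $n$.

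*Extension 1: Branching trees.* Let faces $C_1,\dots,C_r$ partition $\{0,1\}^n$, as do the leaves of a tree that branches on single variables. Balas' formulation [1] describes
$$\operatorname{conv}\bigcup_{k=1}^r\{(x,y)\in X_0^*:\delta_{C_k}(x)=0\}$$
with $r$ copies of the constraints. Two disjoint faces prescribe opposite values for some coordinate. Hence $\delta_{C_i}\ge1$ wherever $\delta_{C_k}=0$ and $k\neq i$, and Lemma 3.1 gives $f_{C_i,\alpha}\ge1$ on this hull. By Lemma 6.1, every semidefinite relaxation of $X^*$ contained in it has size at least $r$. For the complete tree, this says that $\operatorname{conv}(X^*)$ has no semidefinite representation of size less than $2^n$.

*Extension 2: Random objectives.* Choose a one-point face $C$ and a key $\alpha$ uniformly and independently. The minimum of $f_{C,\alpha}$ over $X^*$ is at least one. By Lemma 6.1, a relaxation of size $s$ resolves at most $s$ such faces for each good key. It therefore proves the bound $2^{-n}$ with probability at most $s2^{-n}+n^{-n}$.

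These are worst-case results. The description of $X^*$ has polynomial size of very high degree, and its coefficients have $O(n\log n)$ bits. The continuous variables are essential to the proof, which gives no corresponding statement for pure zero–one sets in $n$ variables.
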